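\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\VF}[1]{V\langle #1\rangle}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\eps}{\varepsilon}

\title{\bf On the Stability of the Shapley Value\\ in Independent Set Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the independent set game on a graph, each edge is a player, and a coalition is worth the independence number of the set of vertices all of whose edges it contains.
Xiao, Wang and Fang characterized the convex instances by a condition on pendant edges.
In those instances the Shapley value pays every coalition at least its value.
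We determine how much of this guarantee survives without convexity.
If the maximum degree is at most $\Delta$, then the Shapley value pays every coalition at least a fraction $\exp(-O(\sqrt{\Delta\ln\Delta}))$ of its value.
We construct games with a non-empty core which show that this is optimal up to the constant in the exponent.
For totally balanced independent set games, the worst-case fraction is $(1+o(1))\ln\Delta/\Delta$ as $\Delta\to\infty$, and the same holds for trees.
In both constructions every vertex is within distance two of a pendant vertex, whereas distance one would make the game additive.
\end{abstract}

\section{Introduction}

A rule for sharing the profit of a cooperation is usually expected to be both fair and stable.
The standard fair rule is the Shapley value \cite{Shap53}, which gives each player its average marginal contribution.
The standard notion of stability is the core, which asks that every coalition receive at least what it can earn alone.
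The two requirements may conflict even when the core is non-empty.
One of the main reasons to look for convex games is that for them there is no conflict.

Shapley \cite{Shap71} showed that the Shapley value of a convex game belongs to the core.
I\~narra and Usategui \cite{InarUsat93} showed the same for the larger class of average convex games.
For games on graphs, Aziz and de Keijzer \cite{AzizKeij14} studied the computation of the Shapley value of matching games, and Kumabe and Yoshida \cite{KumaYosh24} studied its sensitivity to edge weights.
Multiplicative relaxations of the core, which we use to measure stability, have been studied on graphs by Bousquet, Li and Vetta \cite{BousLi15}, among others.

Independent set games are due to Deng, Ibaraki and Nagamochi \cite{DengIbar99}, who showed that the core is non-empty exactly for K\"onig-Egerv\'ary graphs.
Xiao, Wang and Fang \cite{XiaoWang21} showed that the game is convex exactly when each non-pendant edge shares an endpoint with a pendant edge, and additive exactly when each vertex is within distance one of a pendant vertex.
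They proposed population monotonic and totally balanced instances as the next classes to study.
Wang, Xiao, Du and Xu \cite{WangXiao22} subsequently treated population monotonicity.

In this paper, we ask how far the stability of the Shapley value extends beyond the graphs found in \cite{XiaoWang21}.
If exact stability is required in every subgame, then it does not extend at all (Proposition \ref{prop:exact}).
We therefore consider the largest number $\sigma(G)$ such that the Shapley value of the independent set game on $G$ pays every coalition at least $\sigma(G)$ times its value.
We know of no earlier bounds on this quantity for independent set games.
Over graphs of maximum degree at most $\Delta$, its infimum behaves as follows when $\Delta\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Independent set games & Infimum of $\sigma(G)$ & \\
\hline
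convex games & $1$ & \cite{Shap71}\\
games on trees; totally balanced games & $(1+o(1))\ln\Delta/\Delta$ & Theorem \ref{thm:TB}\\
balanced games; all games & $\exp(-\Theta(\sqrt{\Delta\ln\Delta}))$ & Theorem \ref{thm:main}\\
\hline
\end{tabular}
\end{center}
Our main contribution is the construction for the last row.
It gives a game with a non-empty core, and a coalition of fewer than $\Delta$ players that can earn a unit on its own but whose Shapley payoff is smaller than any fixed power of $1/\Delta$.
It uses an error-correcting code to make the members of this coalition interchangeable, in a way that survives the random deletion of players.
In the examples for both of the last two rows, every vertex is within distance two of a pendant vertex.
Thus relaxing the additivity condition of \cite{XiaoWang21} by a single step already produces the worst case.

Section \ref{sec:prelim} fixes terminology and lists the tools we use.
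Section \ref{sec:general} treats general and balanced independent set games.
Section \ref{sec:TB} treats totally balanced ones.
Section \ref{sec:conclusion} mentions some remaining questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Graphs}
All graphs are finite and simple.
Let $G=(V,E)$ be a graph.
We write $\delta(v)$ for the set of edges at a vertex $v$.
For $U\subseteq V$, we write $\alpha(U)$ for the largest size of an independent subset of $U$.
For $F\subseteq E$, let $\VF{F}=\{v\in V:\delta(v)\subseteq F\}$.
A \emph{pendant vertex} has degree one, its edge is a \emph{pendant edge}, and its neighbor is a \emph{support vertex}.
We call $G$ \emph{shallow} if every vertex is within distance two of a pendant vertex.
We abbreviate $F\cup\{e\}$ and $F\setminus\{e\}$ to $F+e$ and $F-e$, and write $[n]=\{1,\dots,n\}$.

To \emph{attach} a rooted tree to a vertex $w$ is to add a new copy of the tree and join its root to $w$.
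The root then becomes a \emph{child} of $w$.
A \emph{stub} is a rooted tree with two vertices.
A vertex with a stub attached is at distance two from a pendant vertex.

\subsection{Cooperative games}
A cooperative game $(N,\gamma)$ consists of a finite set $N$ of players and a function $\gamma:2^N\to\mathbb{R}$ with $\gamma(\emptyset)=0$.
For $x\in\mathbb{R}^N$ and $S\subseteq N$, let $x(S)=\sum_{i\in S}x_i$.
The \emph{core} consists of all $x$ with $x(N)=\gamma(N)$ and $x(S)\geq\gamma(S)$ for every $S\subseteq N$.
A \emph{subgame} is the restriction of $\gamma$ to the subsets of a non-empty coalition.
A game is \emph{balanced} if its core is non-empty, \emph{totally balanced} if all its subgames are balanced, and \emph{convex} if $\gamma$ is supermodular.

The \emph{Shapley value} $\phi\in\mathbb{R}^N$ gives each player its expected marginal contribution when the players arrive in uniformly random order.
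It satisfies $\phi(N)=\gamma(N)$.
For $t\in[0,1]$, let $F_t$ be a random coalition containing each player independently with probability $t$.
Owen \cite{Owen72} showed that
\begin{equation}
\label{eq:owen}
\phi_i=\int_0^1\mathbb{E}\,[\gamma(F_t+i)-\gamma(F_t-i)]\dt .
\end{equation}
Players outside $F_t$ are called \emph{missing}.
Throughout the paper, $s$ stands for $1-t$.

We use three standard probabilistic facts.
Events that are preserved by deleting players from $F_t$ are positively correlated (Harris' inequality \cite{Harr60}).
A sum of independent $0/1$ variables with mean $\mu$ is at most $\mu/2$ with probability at most $\exp(-\mu/8)$ (Chernoff's bound).
A sum of $\ell$ independent fair bits is at most $\ell/4$ with probability at most $\exp(-\ell/8)$ (Hoeffding's bound).

\section{Shapley value of independent set games}
\label{sec:general}

Let $G=(V,E)$ be a non-empty graph without isolated vertices.
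The \emph{independent set game} on $G$ is $\Gamma_G=(E,\gamma)$, where $\gamma(F)=\alpha(\VF{F})$.
By \cite[Lemmas 1 and 2]{XiaoWang21}, the difference $\gamma(F+e)-\gamma(F-e)$ is always $0$ or $1$, and it is $1$ if $e$ is a pendant edge.
We call $e$ \emph{pivotal} for $F$ if the difference is $1$.
By \eqref{eq:owen}, $\phi(\delta(v))$ is the integral over $t$ of the expected number of edges at $v$ that are pivotal for $F_t$.
Define
\[
\sigma(G)=\min\{\phi(F)/\gamma(F): F\subseteq E,\ \gamma(F)>0\}.
\]
Then $\sigma(G)\leq1$, with equality if and only if $\phi$ belongs to the core.
The second part of the following lemma is the easy direction of the balancedness criterion in \cite{DengIbar99}.

\begin{lemma}
\label{lem:basic}
We have $\sigma(G)=\min_{v\in V}\phi(\delta(v))$.
Moreover, if $\VF{F}$ is covered by $\gamma(F)$ edges of $F$, then the subgame on $F$ is balanced.
\end{lemma}
\begin{proof}
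Since $\gamma(\delta(v))\geq1$ and $\phi\geq0$, we have $\sigma(G)\leq\phi(\delta(v))$ for every $v$.
On the other hand, every coalition $S$ contains $\gamma(S)$ disjoint sets $\delta(v)$, one for each vertex in a maximum independent subset of $\VF{S}$.
This proves the first statement.
If $S\subseteq F$, then each of these sets contains an edge of the given cover.
Hence the incidence vector of the cover belongs to the core of the subgame.
\end{proof}

We first observe that convexity is necessary for exact stability in all subgames.

\begin{proposition}
\label{prop:exact}
The game $\Gamma_G$ is convex if and only if the Shapley value of each of its subgames belongs to the core of that subgame.
\end{proposition}
\begin{proof}
Subgames of convex games are convex, so the ``only if'' part follows from \cite{Shap71}.
For the ``if'' part, suppose that $\Gamma_G$ is not convex.
By \cite[Theorem 3]{XiaoWang21}, there is an edge $u_1u_2$ neither of whose endpoints is a support vertex.
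As in the proof of that theorem, we may assume that at most one vertex $w$ has neighborhood $\{u_1,u_2\}$.
Indeed, if there are two such vertices, then $u_1$ and $u_2$ have degree at least three, and we use the edge $u_1w$ instead.

Now $\VF{\delta(u_i)}=\{u_i\}$ for $i=1,2$, and $\VF{\delta(u_1)\cup\delta(u_2)}$ is a clique.
So the subgame on $\delta(u_1)\cup\delta(u_2)$ has total value $1$.
Any edge in the non-empty set $\delta(u_2)\setminus\delta(u_1)$ is pivotal for $\delta(u_2)$, and thus has a positive Shapley payoff in this subgame.
Hence $\delta(u_1)$ receives less than its value $1$.
\end{proof}

Next we prove a guarantee that holds for all graphs.

\begin{lemma}
\label{lem:lower}
If $G$ has maximum degree at most $\Delta$, then for every positive integer $k$,
\[
\sigma(G)\geq\min\bigl\{k^{-1}4^{-k},\ (3k+3)^{-\Delta/k}\bigr\}.
\]
\end{lemma}
\begin{proof}
Let $v$ be a vertex of degree $d$.
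If $\delta(v)$ contains a pendant edge, then $\phi(\delta(v))\geq1$.
Assume that it does not.
We distinguish two cases.

Case 1: $v$ has a neighbor $u$ of degree at most $k$ that is not a support vertex.
Let $e=uv$.
For each neighbor of $u$, choose one of its edges outside $\delta(u)$.
With probability at least $t^{k-1}s^k$, all chosen edges are missing and $\delta(u)-e\subseteq F_t$.
In this event $\VF{F_t+e}$ contains $u$ and none of its neighbors, so $e$ is pivotal.
Hence
\[
\phi_e\geq\int_0^1t^{k-1}s^k\dt=\frac{1}{k\binom{2k}{k}}\geq k^{-1}4^{-k}.
\]

Case 2: every neighbor of $v$ is a support vertex or has degree greater than $k$.
Consider the event that every non-support neighbor of $v$ has a missing edge outside $\delta(v)$.
It is independent of $F_t\cap\delta(v)$, and by Harris' inequality it has probability at least $(1-t^k)^d$.
Suppose that it occurs, and let $e\in\delta(v)$ satisfy $\delta(v)-e\subseteq F_t$.
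Take a maximum independent subset of $\VF{F_t-e}$.
Each neighbor of $v$ in this set is a support vertex, and can be replaced by one of its pendant neighbors.
After these replacements $v$ can be added, which shows that $e$ is pivotal.
With $\tau=(k+1)^{-1/k}$, we obtain
\[
\phi(\delta(v))\geq\int_0^\tau d\,t^{d-1}(1-t^k)^d\dt\geq\tau^d(1-\tau^k)^d
=(k+1)^{-d/k}(1+1/k)^{-d}\geq(3k+3)^{-d/k}.
\]
The result follows from Lemma \ref{lem:basic}.
\end{proof}

We now turn to the construction.
Suppose that $G$ is obtained from a \emph{base graph} $H$ by attaching rooted trees to vertices of $H$, and let $F\subseteq E$.
Working upwards from the leaves, call a vertex of $G$ \emph{active} if all edges to its children belong to $F$ and none of its children is active.
Thus a vertex without children is always active, and the root of a stub never is.
Call a vertex of $H$ \emph{live} if it is active and all its edges in $H$ belong to $F$.
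Let $L(F)$ be the set of live vertices.
Let $Q(F)$ be the set of active vertices outside $H$ whose edge to the parent belongs to $F$.
The next lemma is the familiar leaf-removal rule in this notation.

\begin{lemma}
\label{lem:leaf}
We have $\gamma(F)=|Q(F)|+\alpha(L(F))$.
Moreover, the edges joining the vertices of $Q(F)$ to their parents cover $\VF{F}\setminus L(F)$.
\end{lemma}
\begin{proof}
Write $Q=Q(F)$ and $L=L(F)$.
Both are subsets of $\VF{F}$.
A vertex of $\VF{F}\setminus(Q\cup L)$ is inactive although all its edges belong to $F$, so it has a child in $Q$.
This gives the second statement, and hence $\gamma(F)\leq|Q|+\alpha(L)$.
A vertex and its parent are never both active.
So the union of $Q$ with any independent subset of $L$ is independent, which gives the reverse inequality.
\end{proof}

For a rooted tree $T$, let $p_T(t)$ be the probability that its root is active with respect to $F_t$.
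If the subtrees at the children of the root are $T_1,\dots,T_r$, then
\begin{equation}
\label{eq:rec}
p_T(t)=\prod_{i=1}^r t\,(1-p_{T_i}(t)).
\end{equation}
We need trees that detect whether $s$ is below a given threshold.
We obtain them from the tribes function of Ben-Or and Linial \cite{BenLini85}, amplified in the manner of Moore and Shannon \cite{MoorShan56}.

\begin{lemma}
\label{lem:switch}
Fix $0<\eps\leq1/2$.
For every sufficiently small $\theta>0$, there is a rooted tree $T=T_\eps(\theta)$ such that
\[
p_T(t)\geq1-\theta^{1-\eps}\quad\text{if }s\leq\theta,
\qquad\qquad
p_T(t)\leq\theta^2\quad\text{if }s\geq(1+\eps)\theta .
\]
The tree has at most $\theta^{-3}$ vertices, each with at most $\eps\ln(1/\theta)/(4\theta)$ children.
Each vertex belongs to a stub or has a stub attached.
\end{lemma}
\begin{proof}
Let $\eta=\eps/4$, $a=\lfloor\eta\ln(1/\theta)/\theta\rfloor$ and $b=\lceil\theta^{-\eta(1+\eps/2)}\rceil$.
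Let $T_1$ be a root with $a$ stubs attached.
Let $T_2$ be a root with one stub and $b$ copies of $T_1$ attached.
Let $T$ be a root with one stub and $b^2$ copies of $T_2$ attached.
For small $\theta$ we have $b^2\leq\theta^{-3\eps/4}<a$.
Since $T$ has $O(ab^3)$ vertices, the structural claims hold.

Write $z=p_{T_2}(t)$.
By \eqref{eq:rec},
\[
z=t^{b+1}(1-t^a)^b
\qquad\text{and}\qquad
p_T(t)=t^{b^2+1}(1-z)^{b^2}.
\]
If $s\leq\theta$, then $bt^a\geq\theta^{-\eta\eps/2+o(1)}$, and so $z\leq\exp(-bt^a)\leq\theta$.
It follows that $1-p_T(t)\leq(2b^2+1)\theta\leq\theta^{1-\eps}$.

If $s\geq(1+\eps)\theta$, then $bt^a\leq\theta^{\eta\eps/2+o(1)}$, and so $(1-t^a)^b\geq1/2$.
When $s\leq1/(2b+2)$, this gives $z\geq1/4$ and $p_T(t)\leq(3/4)^{b^2}$.
When $s>1/(2b+2)$, we have $p_T(t)\leq t^{b^2}\leq\exp(-b^2/(2b+2))$.
Both bounds are less than $\theta^2$ for small $\theta$.
\end{proof}

The base graph will contain a vertex $v$ whose edges are almost never pivotal.
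When few edges are missing, the neighbors of $v$ must together make $v$ useless, yet none of them may be indispensable.
To this end we build a graph with many special vertices, which jointly add at most one to the independence number.

Let $\Delta$ be a sufficiently large integer, and put
\[
\ell=\lceil40\ln\Delta\rceil,\qquad q=\lfloor(\ln\Delta)/10\rfloor .
\]
Given words $y_1,\dots,y_\Delta\in\{0,1\}^\ell$, a \emph{class} is a set of the form
\[
\{i\in P: y_i(j)=\pi(j)\text{ for all }j\in J\},
\]
where $P\subseteq[\Delta]$ is an interval with at least $\Delta/(2q)$ elements, $J\subseteq[\ell]$ has at most $q$ elements, and $\pi\in\{0,1\}^J$.
There are at most $\Delta^23^\ell=\Delta^{O(1)}$ choices of $(P,J,\pi)$.

\begin{lemma}
\label{lem:code}
The words can be chosen so that any two of them differ in at least $q+2$ coordinates, and every class contains at least $\Delta^{0.9}$ indices of each parity.
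\end{lemma}
\begin{proof}
Choose the words independently and uniformly at random.
By Hoeffding's bound, two given words differ in at most $\ell/4$ coordinates with probability at most $\Delta^{-5}$.
Note that $\ell/4\geq q+2$.
For a given $(P,J,\pi)$ and a given parity, the number of indices in question is binomial with mean at least $(\Delta/(4q)-1)2^{-q}\geq2\Delta^{0.9}$.
By Chernoff's bound, it is less than $\Delta^{0.9}$ with probability at most $\exp(-\Delta^{0.9}/4)$.
A union bound completes the proof.
\end{proof}

Fix such words.
Define a graph $H_0$ on $X\cup U$, where
\[
X=\{x_{ij}^\beta: i\in[\Delta],\ j\in[\ell],\ \beta\in\{0,1\}\},\qquad U=\{u_1,\dots,u_\Delta\}.
\]
For all applicable indices, $H_0$ has the edges
\[
x_{ij}^0x_{ij}^1,\qquad x_{ij}^\beta x_{i+1,j}^{1-\beta},\qquad u_ix_{ij}^{1-y_i(j)}.
\]
The vertices of $X$ with second index $j$ form the $j$th \emph{ladder}, and $\{x_{ij}^0,x_{ij}^1\}$ is its \emph{rung} at position $i$.
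An independent set contains at most one vertex of each rung.
If it meets two consecutive rungs of a ladder, then it uses the same superscript in both.

\begin{lemma}
\label{lem:ladder}
Let $W\subseteq X$ satisfy $|X\setminus W|\leq q$.
Then $\alpha(W\cup U)\leq\alpha(W)+1$ in $H_0$.
Moreover, there is a class $C$ such that $\alpha(W+u_i)=\alpha(W)+1$ for every $i\in C$.
\end{lemma}
\begin{proof}
Call a ladder \emph{intact} if it is contained in $W$.
Let $J$ be the set of indices of the other ladders, so $|J|\leq q$.
There are no edges between different ladders, and each intact ladder contributes $\Delta$ to $\alpha(W)$.

Let $I\subseteq W\cup U$ be independent, and let $I\cap U=\{u_{i_1},\dots,u_{i_r}\}$ with $i_1<\dots<i_r$.
If $r\leq1$, then clearly $|I|\leq\alpha(W)+1$.
Assume that $r\geq2$.
For each $h<r$, the words $y_{i_h}$ and $y_{i_{h+1}}$ differ in at least two coordinates $j\notin J$.
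For each such $j$, the set $I$ misses a rung of ladder $j$ at some position in $[i_h,i_{h+1}]$.
Indeed, otherwise it would use a single superscript throughout this interval, equal to both $y_{i_h}(j)$ and $y_{i_{h+1}}(j)$.
Each position lies in at most two of these $r-1$ intervals.
Hence $I$ misses at least $r-1$ rungs of intact ladders, and
\[
|I|\leq\alpha(W)-(r-1)+r=\alpha(W)+1.
\]

Now let $I$ be a maximum independent subset of $W$.
The vertices of $W$ with superscript $0$ are independent, so $|I|\geq\ell\Delta-q$.
Thus $I$ misses at most $q$ rungs.
Hence there is an interval $P$ of at least $(\Delta-q)/(q+1)\geq\Delta/(2q)$ positions at which $I$ meets every rung.
For $j\in J$, let $\pi(j)$ be the superscript that $I$ uses in ladder $j$ on $P$.
Let $C$ be the class given by $(P,J,\pi)$, and let $i\in C$.
In each intact ladder $j$, replace the vertices of $I$ by all vertices with superscript $y_i(j)$.
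The result is a maximum independent subset of $W$ with no neighbor of $u_i$.
\end{proof}

We now make the ladders resistant to missing edges and attach the trees.
Put
\[
\theta=\sqrt{\frac{\ln\Delta}{\Delta}},\qquad
K=\sqrt{\Delta\ln\Delta},\qquad
m=\Bigl\lceil\frac{1}{1000\,\theta}\Bigr\rceil,\qquad
k=\ell m .
\]
Note that $K=\Delta\theta=(\ln\Delta)/\theta$ and $k=(0.04+o(1))K$.
Call $u_i$ \emph{odd} or \emph{even} according to the parity of $i$.
Let $T'$ be a root with one stub and three copies of $T_{1/2}(2\theta)$ attached.
Given any rooted tree $A$, we construct a graph $G(\Delta,A)$ from $H_0$ in four steps.
\begin{enumerate}
\item Replace each vertex of $X$ by a clique of $m$ vertices, called its \emph{block}, and replace each edge of $H_0$ by all edges between the corresponding sets.
\item Add a vertex $v$ adjacent to all odd $u_i$. The resulting graph is the base graph $H$.
\item Attach $k$ copies of $T'$ to each odd $u_i$, and $k$ copies of $T_{1/2}(\theta)$ to each even $u_i$.
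\item Attach one stub and one copy of $A$ to every vertex of $H$.
\end{enumerate}
The graph $H$ has at most $\Delta^2$ vertices.
In $G(\Delta,A)$, block vertices have degree at most $4m+2$, each $u_i$ has degree at most $2k+3$, and $v$ has degree $\lceil\Delta/2\rceil+2$.
Together with Lemma \ref{lem:switch}, this shows that all vertices outside the copies of $A$ have degree less than $\Delta$, and that there are $\Delta^{O(1)}$ of them.

The purpose of Step 3 is the following.
For $s\leq\theta$, the odd vertices make $v$ useless.
Once $s$ exceeds $\theta$, the vertex $v$ is almost never live, and the even vertices take over the unit contributed by the odd ones.
Only after that are the odd vertices switched off.
The tree $A$ will serve to make the game balanced.

\begin{lemma}
\label{lem:construction}
There is an absolute constant $c_0>0$ such that, for all sufficiently large $\Delta$ and every rooted tree $A$, the game on $G(\Delta,A)$ satisfies
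\[
\phi(\delta(v))\leq\exp(-c_0K)+\Delta^3\int_0^1p_A(t)\dt .
\]
If $p_A(1)=1$, then this game is balanced.
\end{lemma}
\begin{proof}
If $p_A(1)=1$, then every vertex of $H$ has an active child with respect to $E$.
Thus $L(E)=\emptyset$, and the game is balanced by Lemmas \ref{lem:leaf} and \ref{lem:basic}.

To prove the inequality, fix $t$.
The probability that some copy of $A$ from Step 4 has an active root is at most $\Delta^2p_A(t)$.
Assume that $p_A(t)<1$, and condition on none of these roots being active.
This condition involves only edges inside the copies of $A$, so all other edges remain independent.
Call an event \emph{negligible} if its conditional probability is at most $\exp(-\Omega(K))$, uniformly in $t$ and $A$.
A union of $\Delta^{O(1)}$ negligible events is negligible.
Since $|\delta(v)|\leq\Delta$, it suffices to show that the existence of a pivotal edge at $v$ is negligible.

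We claim that the failure of each of the following statements is negligible.
\begin{enumerate}[label=(\alph*)]
\item If $s\leq3\theta$, then at most $q$ blocks contain no live vertex.
\item If $s\leq3\theta$, then every class contains two indices $i$ such that $u_i$ is live.
\item If $s\leq\theta$, then no even $u_i$ is active. If $s\geq3\theta$, then no odd $u_i$ is active.
\item If $s\geq\theta$, then at least two edges at $v$ are missing.
\end{enumerate}

For (a), fix $q+1$ blocks and order their $m(q+1)$ vertices.
A block vertex has no active child, so it is live unless one of its edges is missing.
Suppose that none of the fixed vertices is live.
Repeatedly choose a missing edge at the first fixed vertex not covered by the edges already chosen.
An edge covers at most two vertices, so this can be done $h=\lceil m(q+1)/2\rceil$ times.
The procedure has at most $(4m+2)^h$ possible outcomes, each consisting of $h$ distinct edges.
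Since $(4m+2)s\leq0.012+o(1)<\exp(-2)$, the probability that none of the fixed vertices is live is at most $((4m+2)s)^h\leq\exp(-m(q+1))$.
There are $2\ell\Delta$ blocks, so (a) fails with probability at most
\[
\bigl(2\ell\Delta\exp(-m)\bigr)^{q+1}\leq\exp(-m(q+1)/2)\leq\exp(-K/20000).
\]

For (b), consider the odd vertices if $s\leq2\theta$, and the even vertices if $2\theta<s\leq3\theta$.
By Lemma \ref{lem:switch} and \eqref{eq:rec}, each child given to these vertices in Step 3 is active with probability at most $(2\theta)^{3/2}$ in the first case, and at most $\theta^2$ in the second.
Both bounds are $o(1/k)$.
Hence each vertex under consideration is live with probability at least
\[
\tfrac12(1-3\theta)^{2k+3}=\Delta^{-0.24+o(1)}\geq\Delta^{-1/4}.
\]
These events are independent, because the vertices $u_i$ are pairwise non-adjacent and have disjoint attached trees.
By Lemma \ref{lem:code}, the expected number of such live vertices in a given class is at least $\Delta^{0.65}$.
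By Chernoff's bound, there are fewer than two with probability at most $\exp(-\Delta^{0.65}/8)$.
As there are $\Delta^{O(1)}$ classes, the failure of (b) is negligible.

For (c), if $s\leq\theta$, then an even $u_i$ is active with probability at most $\theta^{k/2}$ by Lemma \ref{lem:switch}.
If $s\geq3\theta$, then $p_{T'}(t)\geq t^4(1-4\theta^2)^3\geq t^4/2$.
So an odd $u_i$ is active with probability at most $(t-t^5/2)^k\leq(2/3)^k$.
Both bounds are $\exp(-\Omega(K))$.

For (d), let $d$ be the degree of $v$.
The failure probability is at most $d\,t^{d-1}\leq\Delta\exp(-K/2)$.
This proves the claim.

Now assume (a)--(d), and let $e\in\delta(v)$.
We show that $e$ is not pivotal.
Adding or deleting $e$ does not affect the activity of any vertex other than $v$.
Both children of $v$ are inactive, so $Q(F_t+e)=Q(F_t-e)$.
Write $L^+=L(F_t+e)$ and $L^-=L(F_t-e)$.
Then $L^-\subseteq L(F_t)\subseteq L^+$, and these sets can differ only in $v$ and in one odd $u_i$.
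By Lemma \ref{lem:leaf}, it remains to show that $\alpha(L^+)\leq\alpha(L^-)$.

Case 1: $s>3\theta$.
By (c) and (d), $L^+$ contains neither an odd $u_i$ nor $v$.
Hence $L^+=L^-$.

Case 2: $s\leq3\theta$.
Let $W$ be the set of vertices of $X$ whose blocks contain a live vertex.
For each $U'\subseteq U$, the live block vertices together with $U'$ have the same independence number in $H$ as $W\cup U'$ has in $H_0$.
By (a), Lemma \ref{lem:ladder} applies to $W$ and yields a class $C$.
By (b), at least one $u_i$ with $i\in C$ belongs to $L^-$.
Hence $\alpha(L^-)\geq\alpha(W)+1$.

Let $I\subseteq L^+$ be independent.
If $v\notin I$, then $|I|\leq\alpha(W)+1$ by Lemma \ref{lem:ladder}.
If $v\in I$, then $s<\theta$ by (d).
In this case $I$ contains no even $u_i$ by (c), and it contains no odd $u_i$ because these are adjacent to $v$.
Again $|I|\leq\alpha(W)+1$.
Therefore $\alpha(L^+)\leq\alpha(L^-)$.
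\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
As $\Delta\to\infty$, every graph $G$ without isolated vertices and with maximum degree at most $\Delta$ satisfies
\[
\sigma(G)\geq\exp\Bigl(-\bigl(\sqrt{\ln2}+o(1)\bigr)\sqrt{\Delta\ln\Delta}\Bigr).
\]
Conversely, there is a constant $c>0$ such that, for every sufficiently large $\Delta$, there is a shallow graph $G$ with maximum degree at most $\Delta$ for which $\Gamma_G$ is balanced and
\[
\sigma(G)\leq\exp\bigl(-c\sqrt{\Delta\ln\Delta}\bigr).
\]
\end{theorem}
\begin{proof}
For the first statement, apply Lemma \ref{lem:lower} with the integer $\lceil\frac12\sqrt{\Delta\log_2\Delta}\,\rceil$.
Both terms in the minimum are then $2^{-(1+o(1))\sqrt{\Delta\log_2\Delta}}$, which is the stated bound.

For the second statement, we need a tree $A$ of bounded degree with $p_A(1)=1$ and a small integral.
Put $g=\Delta-2$, and let $A_0$ be a single vertex.
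To form $A_{h+1}$, take a root with $g$ children, attach a copy of $A_h$ to each of these children, and attach a stub to the root and to each of these children.
By \eqref{eq:rec}, we have $p_{A_0}(t)=1$ and $p_{A_{h+1}}(t)=f_t(p_{A_h}(t))$, where
\[
f_t(p)=t\,(t-t^3+t^3p)^g .
\]
In particular, $p_{A_h}(1)=1$ for every $h$.

Fix $t<1$.
The function $f_t$ is continuous, non-decreasing and convex on $[0,1]$, and $f_t(1)<1$.
Since $t-t^3<0.4$, we also have $f_t(2^{-g})<2^{-g}$.
By convexity, $f_t$ has no fixed point in $[2^{-g},1]$.
The sequence $p_{A_h}(t)$ is non-increasing in $h$ and converges to a fixed point of $f_t$, so its limit is less than $2^{-g}$.
By dominated convergence, there is an $h\geq1$ with $\int_0^1p_{A_h}(t)\dt\leq2^{1-g}$.

Let $G=G(\Delta,A_h)$.
Its maximum degree is $g+2=\Delta$.
Each of its vertices is pendant, belongs to a stub or has a stub attached, so $G$ is shallow.
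By Lemmas \ref{lem:construction} and \ref{lem:basic}, $\Gamma_G$ is balanced and
\[
\sigma(G)\leq\exp(-c_0K)+\Delta^32^{3-\Delta}\leq\exp(-c_0K/2).\qedhere
\]
\end{proof}

Other choices of $A$ give bounds in terms of the number of players.
The lower bound below holds for every balanced game with non-negative marginal contributions.
So balanced independent set games are, up to a polylogarithmic factor, as bad as any such game.

\begin{corollary}
\label{cor:players}
Every balanced independent set game with $n$ players satisfies $\sigma(G)\geq1/n$, and for infinitely many $n$ there is one with $\sigma(G)\leq(\ln n)^{O(1)}/n$.
If balancedness is not required, then for infinitely many $n$ there is an independent set game with $n$ players and $\sigma(G)\leq\exp(-n^{\Omega(1)})$.
\end{corollary}
\begin{proof}
Let $x$ belong to the core.
Then $x_e\leq\gamma(E)-\gamma(E-e)$ for every edge $e$.
Since $e$ arrives last with probability $1/n$, we have $\phi_e\geq x_e/n$.
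Hence $\sigma(G)\geq1/n$.

Next let $A$ be a root with $r=\lceil\exp(c_0K)\rceil$ stubs attached, so that $p_A(t)=t^r$.
By Lemma \ref{lem:construction}, the game on $G=G(\Delta,A)$ is balanced and $\sigma(G)\leq(2+\Delta^3)/r$.
Moreover, $r\leq n\leq\Delta^{O(1)}r$ and $\Delta\leq K^2=O(\ln^2n)$.
This gives $\sigma(G)\leq(\ln n)^{O(1)}/n$.

Finally, if $A$ is a stub, then $p_A=0$ and $n=\Delta^{O(1)}$, while $\sigma(G)\leq\exp(-c_0K)$.
\end{proof}

\section{Shapley value of totally balanced independent set games}
\label{sec:TB}

Theorem \ref{thm:main} shows that a non-empty core does little for the Shapley value.
The situation improves if every subgame has a non-empty core.
This holds for every bipartite graph.
Indeed, by K\"onig's theorem, $\VF{F}$ is then covered by $\gamma(F)$ edges of $F$, where a vertex with no neighbor in $\VF{F}$ uses any one of its edges.
So Lemma \ref{lem:basic} applies to every coalition $F$.

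The next lemma shows that total balancedness prevents the edges at a vertex from all being interchangeable.
The exchange argument in its proof is of the kind used by Nemhauser and Trotter \cite{NemhTrot75}.

\begin{lemma}
\label{lem:TB}
Let $\Gamma_G$ be totally balanced, let $v\in V$, and let $R\subseteq E\setminus\delta(v)$.
Then there is a non-empty set $D\subseteq\delta(v)$ such that each $e\in D$ is pivotal for $R\cup Y$ whenever $D-e\subseteq Y\subseteq\delta(v)$.
\end{lemma}
\begin{proof}
Let $Z=\VF{R\cup\delta(v)}$.
If every maximum independent subset of $Z$ contains $v$, then we can take $D=\delta(v)$.
So assume that $I$ is a maximum independent subset of $Z$ with $v\notin I$.

Let $x$ belong to the core of the subgame on $R\cup\delta(v)$.
Then $x$ is non-negative, has total $|I|$, and satisfies $x(\delta(w))\geq1$ for all $w\in Z$.
It follows that $x(\delta(w))=1$ for $w\in I$, and that $x$ vanishes on edges with no endpoint in $I$.
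Thus any set $Z'\subseteq Z\setminus I$ has at least $\sum_{w\in Z'}x(\delta(w))\geq|Z'|$ neighbors in $I$.
By Hall's theorem, there is a matching $M$ of $Z\setminus I$ into $I$.

Let $u$ be the partner of $v$ in $M$.
Let $J$ be the set of vertices of $I$, including $u$, that can be reached from $u$ by an $M$-alternating path within $Z-v$.
Let $B$ be the set of neighbors of $J$ in $Z-v$.
Then $M$ matches $B$ onto $J-u$.
For each $w\in J$, switching along an alternating path from $u$ to $w$ gives a perfect matching of $B\cup(J-w)$.
Hence
\begin{equation}
\label{eq:crown}
\alpha(B\cup(J-w))\leq|J|-1\qquad\text{for all }w\in J.
\end{equation}

Let $D$ be the set of edges between $v$ and $J$, which contains $vu$.
Let $e=vw\in D$, and let $F=R\cup Y$ with $D-e\subseteq Y\subseteq\delta(v)$.
Then $J\subseteq\VF{F+e}$.
Let $I'$ be a maximum independent subset of $\VF{F-e}$.
It is contained in $Z\setminus\{v,w\}$.
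Hence $(I'\setminus B)\cup J$ is an independent subset of $\VF{F+e}$, and by \eqref{eq:crown} it is larger than $I'$.
Thus $e$ is pivotal for $F$.
\end{proof}

\begin{theorem}
\label{thm:TB}
Let $\Delta\geq2$.
If $G$ has no isolated vertices, has maximum degree at most $\Delta$, and $\Gamma_G$ is totally balanced, then $\sigma(G)\geq\ln\Delta/\Delta$.
Conversely, as $\Delta\to\infty$, there are shallow trees $G$ with maximum degree $\Delta$ and $\sigma(G)\leq(1+o(1))\ln\Delta/\Delta$.
\end{theorem}
\begin{proof}
We first prove the lower bound.
Fix a vertex $v$ and $0<t\leq1$, and condition on $R=F_t\setminus\delta(v)$.
By Lemma \ref{lem:TB}, the expected number of pivotal edges at $v$ is at least $|D|\,t^{|D|-1}$, where $1\leq|D|\leq\Delta$.
The function $a\mapsto at^{a-1}$ is log-concave, so this is at least $\min\{1,\Delta t^{\Delta-1}\}$.
Put $\lambda=(\ln\Delta)/(\Delta-1)$.
Using $\exp(-\lambda)\leq1-\lambda+\lambda^2/2$ and $\ln^2\Delta\leq2(\Delta-1)$, we obtain
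\begin{align*}
\phi(\delta(v))&\geq\int_0^1\min\{1,\Delta t^{\Delta-1}\}\dt
=1-\Bigl(1-\frac1\Delta\Bigr)\exp(-\lambda)\\
&\geq\frac{1+\ln\Delta}{\Delta}-\frac{\ln^2\Delta}{2\Delta(\Delta-1)}
\geq\frac{\ln\Delta}{\Delta}.
\end{align*}
The lower bound follows from Lemma \ref{lem:basic}.

Now we construct the trees.
Fix $0<\eps<1/2$, let $\Delta$ be large, and put $\theta_1=\ln\Delta/\Delta$ and $\theta_2=2\eps\theta_1$.
The base graph is a star with center $v$ and leaves $u_1,\dots,u_\Delta$.
For $i=1,2$, identify $u_i$ with the root of a copy of $T_\eps(\theta_i)$, and let $p_i(t)$ be the probability that $u_i$ is active.
For $i\geq3$, attach a single vertex to $u_i$, so that $u_i$ is never active.
The resulting tree $G$ is shallow.
By Lemma \ref{lem:switch}, each vertex of the two copies has at most $\Delta/8$ children, so $G$ has maximum degree $\Delta$.

The set $Q(F)$ does not depend on the edges at $v$.
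If some $u_i$ is active, then $\alpha(L(F))$ is the number of active $u_i$ with $vu_i\in F$.
Otherwise $\alpha(L(F))$ is $1$ if $\delta(v)\subseteq F$, and $0$ if not.
Hence Lemma \ref{lem:leaf} gives
\[
\phi(\delta(v))=\int_0^1(p_1+p_2)\dt+\int_0^1(1-p_1)(1-p_2)\,\Delta t^{\Delta-1}\dt .
\]
By Lemma \ref{lem:switch}, the first integral is at most $(1+\eps)(\theta_1+\theta_2)+\theta_1^2+\theta_2^2$.
We split the second integral into the ranges $s\leq\theta_2$, $\theta_2<s\leq\theta_1$ and $s>\theta_1$.
The integral of $\Delta t^{\Delta-1}$ over $s\geq a$ is $(1-a)^\Delta\leq\exp(-a\Delta)$.
So the second integral is at most
\[
(\theta_1\theta_2)^{1-\eps}+\theta_1^{1-\eps}\Delta^{-2\eps}+\Delta^{-1}=O(1/\Delta).
\]
Therefore $\sigma(G)\leq\bigl((1+\eps)(1+2\eps)+o(1)\bigr)\ln\Delta/\Delta$.
Letting $\eps$ tend to $0$ sufficiently slowly completes the proof.
\end{proof}

\section{Concluding remarks}
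\label{sec:conclusion}

We have measured what the Shapley value loses when an independent set game is no longer convex.
In terms of the maximum degree, the worst loss is a factor $(1+o(1))\Delta/\ln\Delta$ for totally balanced games, and a factor $\exp(\Theta(\sqrt{\Delta\ln\Delta}))$ for balanced games and for general games.
We have not determined the constant in the exponent, and made no attempt to optimize it in the construction.
It would be interesting to know whether the constant $\sqrt{\ln2}$ in Theorem \ref{thm:main} is the right one.
Our examples also require large degrees, so the exact worst case for small $\Delta$, such as $\Delta=3$, remains open.

\end{document}
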